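\documentclass[10pt,reqno]{amsart}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\fo}{\mathfrak o}
\newcommand{\bm}{\mathbf m}
\newcommand{\bn}{\mathbf n}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Area-Minimizing Junctions in Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The real matrix Harvey--Lawson cone of depth $N$ and width $d$ has $2^{N-1}$ minimal sheets with a common boundary. For $N$ larger than an absolute constant and every $d$, we prove that it is area-minimizing modulo $2^{N-1}$ and for no other modulus. In the same range, a weighted sum of sheets is minimizing exactly when the corresponding sum of rays in $\R^N$ is. For $N\ge11$ and $d\ge2$, no sheet has a calibration that is continuous at the vertex.
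\end{abstract}

\maketitle

\section{Overview}

Kotwal and Menon \cite{KM} found two matrix versions of the Harvey--Lawson cone among the balanced states of the Deep Linear Network. They showed that the complex one is calibrated and that the real one has zero mean curvature. This paper determines, for deep networks of any width, in what sense the real cone minimizes area.

\subsection{Main results}

Let $N\ge2$, $d\ge1$ and $V=M_d(\R)^N$. The real cone is
\[
L_{+,\R}=\{W\in GL_d(\R)^N : W_kW_k^T=W_{k+1}^TW_{k+1}\ (k<N),\ \ W_N\cdots W_1\in\operatorname{Sym}_d^+\}.
\]
It has dimension $n=d+N\binom d2$. By \cite[\S2]{KM}, its points are the tuples $W_k=V_kPV_{k-1}^T$ with $P\in\operatorname{Sym}_d^+$, $V_k\in O_d$ and $V_0=V_N=I$. Its components, or \emph{sheets}, are therefore
\[
L_\sigma=\{W\in L_{+,\R}:\operatorname{sign}\det W_k=\sigma_k\},\qquad
\sigma\in\Sigma=\{\sigma\in\{\pm1\}^N:\sigma_1\cdots\sigma_N=1\}.
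\]
When $d=1$, they are the rays $\R_{>0}\sigma$, which we orient outward. When $d\ge2$, we orient them in Section~\ref{sec:coord}; they then have the same boundary, the \emph{junction}. For $d=2$ the junction is a cone over an $N$-torus.

Let $\mathbb G$ be a complete normed abelian group. For $\theta\in\mathbb G^\Sigma$, consider the chain
\[
T_d(\theta)=\sum_{\sigma\in\Sigma}\theta_\sigma[L_\sigma].
\]
A locally rectifiable $\mathbb G$-chain $T$ is \emph{minimizing} if $\|T\|(O)\le\|T+R\|(O)$ for every rectifiable $\mathbb G$-cycle $R$ compactly supported in a ball $O$. No symmetry is imposed on $R$.

\begin{theorem}\label{thm:main}
There is an absolute constant $N_0$ with the following property. For all $N\ge N_0$, all $d\ge1$, and all $\mathbb G$ and $\theta$, the chain $T_d(\theta)$ is minimizing in $M_d(\R)^N$ if and only if the sum of rays $T_1(\theta)$ is minimizing in $\R^N$.
\end{theorem}

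Thus minimization does not depend on the width. Solving the problem for rays gives the following.

\begin{theorem}\label{thm:mod}
Let $N\ge N_0$ and $d\ge1$.
\begin{enumerate}
\item The full cone $\sum_\sigma[L_\sigma]$ is a minimizing cycle modulo $2^{N-1}$.
\item No choice of orientations of its sheets makes it a minimizing cycle over $\Z$, or modulo any other $q\ge2$.
\item If integers $k_\sigma\ge0$ satisfy $\sum k_\sigma\sigma=0$ and $q=\sum k_\sigma>0$, then $\sum k_\sigma[L_\sigma]$ is a minimizing cycle modulo $q$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sheet}
Let $N\ge N_0$ and $d\ge1$. Each sheet, with its boundary held fixed, is minimizing for every coefficient group. If $N$ is even, then $[L_\sigma]-[L_{-\sigma}]$ is a minimizing integral cycle.
\end{corollary}

A calibration like that of the complex cone cannot account for this.

\begin{theorem}\label{thm:nocal}
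Let $N\ge11$ and $d\ge2$. No $n$-form of comass at most one that is continuous at the origin restricts to the volume form of a sheet.
\end{theorem}

The other real leaves $L_{Q,\R}$ of \cite{KM} are congruent to $L_{+,\R}$, so these results apply to them too. We do not compute $N_0$. For $d\ge2$, we leave open whether Theorem~\ref{thm:main} holds when $3\le N<N_0$.

\subsection{Scalar imbalance: a smooth manifold through the junction}

Nearest-point projection onto the cone breaks down at the junction. We therefore allow each conserved quantity $W_kW_k^T-W_{k+1}^TW_{k+1}$ to be a multiple of the identity, as in the level sets that Harvey and Lawson considered along with their cone \cite{HL}. This gives a smooth manifold $\cN\cong B\times\R^N$ in which the sheets are products of $B$ with rays.

We extend the two projections of $\cN$, after modifying them, to a tube around the sheets. Every competitor is then sliced into competitors for $T_1(\theta)$. The radius of the tube, its radius of curvature, and the distance needed to cut off the slicing all have the same order in $N$. Large depth alone therefore gives no room, and the proof depends on the leading constants in Propositions~\ref{prop:curv} and~\ref{prop:reach}.

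\subsection{Slicing and minimizing cones}

\begin{remark}[Determinantal varieties]
Cutting off a retraction inside a thin tube is Lawlor's idea \cite{La91}, which he later developed into directed slicing \cite{La98}. Kerckhove and Lawlor applied it to determinantal varieties \cite{KL}, and we borrow from them the device of shifting all squared singular values equally. Pfaffian varieties are treated in \cite{CJX}, and the remaining determinantal cases were recently settled in \cite{CJZ}. These results concern coefficients in $\Z$ or $\Z_2$.
\end{remark}

\begin{remark}[Junctions]
Minimizers modulo $q$ may have several sheets meeting along a free boundary \cite{DHMS,DHMSS}. Lawlor and Morgan reduced the local minimization of triple junctions to a network problem by slicing \cite{LM}. Theorem~\ref{thm:main} is a global reduction of this kind, in high codimension, for a junction that is itself singular.
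\end{remark}

\begin{remark}[Calibrations]
Zhang showed that cones over minimal products have no continuous calibration, although many of them are minimizing \cite{Zh}. As in his work, we pass to the constant form at the vertex. Our obstruction then comes from averaging over a finite group.
\end{remark}

\subsection{Organization of the paper}

Section~\ref{sec:coord} introduces $\cN$. Section~\ref{sec:proofs} estimates its geometry, constructs the slicing, and proves Theorem~\ref{thm:main}. Section~\ref{sec:closure} proves the remaining results.

\section{Singular value coordinates}\label{sec:coord}

Assume $d\ge2$ in this section and the next. The layer index $k$ lies in $\Z/N$ and is often suppressed. The norm $|\cdot|$ is Euclidean, or Hilbert--Schmidt for operators. For a periodic sequence put
\[
\xi'_k=\xi_k-\xi_{k-1},\qquad \bar\xi_k=\tfrac12(\xi_k+\xi_{k-1}).
\]
Elements $g\in O_d^N$ and, infinitesimally, $X\in M_d(\R)^N$ act on $V$ by
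\[
(g\cdot W)_k=g_kW_kg_{k-1}^T,\qquad (X\cdot W)_k=X_kW_k-W_kX_{k-1}.
\]
Let $K=SO_d^N$, and let $Z\subset K$ consist of the constant sequences of diagonal matrices.

Let $\cD$ be the manifold of diagonal tuples with entries
\[
D_{a,k}=\sqrt{\beta_a+y_k^2}\quad(a<d),\qquad D_{d,k}=y_k,
\]
where $\beta_1>\dots>\beta_{d-1}>0$ and $y\in\R^N$. We call the sequence $D_a$ the $a$th \emph{row}. Set $\cN=K\cdot\cD$ and $\beta_d=0$, and define
\[
r_a=p_a^2=\beta_a+\frac{|y|^2}N,\qquad m_k=y_k^2-r_d,\qquad
\ell^{-2}=\sum_{a<d}\frac1{r_a},\qquad \Lambda_a=\prod_kD_{a,k},
\]
with $p_a\ge0$. Then $D_{a,k}^2=r_a+m_k$, $\sum m_k=0$ and $\ell\le p_{d-1}$.

For any diagonal tuple $D$ and $\xi=X_{ab}$,
\begin{equation}\label{eq:zw}
(X\cdot D)_{ab}=w+z,\qquad z=\tfrac12(D_a+D_b)\xi',\qquad w=(D_b-D_a)\bar\xi .
\end{equation}
Put $\|\xi\|_{ab}^2=|z|^2+|w|^2$. For $a\ne b$, the vector $h^{ab}(\xi)=2^{-1/2}\xi(E_{ab}-E_{ba})\cdot D$ has entries $(w\pm z)/\sqrt2$ and norm $\|\xi\|_{ab}$. Let $\fo_{ab}$ be the space of these vectors, and let $\fo=\bigoplus_{a<b}\fo_{ab}$.

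Both maps $\xi\mapsto w\pm z$ have determinant of modulus $|\Lambda_a-\Lambda_b|$. On $\cD$ we have $\langle z,w\rangle=\frac14(r_b-r_a)\sum(\xi^2)'=0$, and hence $|w\pm z|=\|\xi\|_{ab}$. Thus, for a suitably normalized invariant volume on $K/Z$, the orbit through $D\in\cD$ has volume density
\[
\delta(D)=\prod_{a<b}(\Lambda_a-\Lambda_b)>0.
\]
Related orbit volumes are computed in \cite{MY}.

\begin{lemma}\label{lem:coord}
The set $\cN$ is an $O_d^N$-invariant submanifold diffeomorphic to $B\times\R^N$, where $B=K/Z\times\{\beta\}$. Moreover $L_\sigma\cap\cN=B\times\R_{>0}\sigma$, and the rest of $L_\sigma$ has codimension two.
\end{lemma}

\begin{proof}
The singular values of $W_k$ and the sign of $\det W_k$ determine $D_k$ continuously. These singular values are distinct, so the stabilizer of $D$ in $K$ is $Z$. Since $\delta>0$ and $\fo\perp T\cD$, the map $K/Z\times\cD\to V$ is an embedding. The elements $(\diag(1,\dots,1,\pm1))_k$ preserve $\cD$ and change the signs of an even number of the $y_k$. This proves invariance. The last assertion follows by diagonalizing $P$ in $W_k=V_kPV_{k-1}^T$.
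\end{proof}

Each sheet is diffeomorphic to $\operatorname{Sym}_d^+\times SO_d^{N-1}$, so it is orientable. We orient $B$ once and give $L_\sigma$ the product orientation. In the coordinate $\rho=|y|$, its volume form is $\omega\,\vol_B\wedge d\rho$, where $\vol_B=\vol_{K/Z}\wedge d\beta$ and
\begin{equation}\label{eq:omega}
\omega(\beta,\rho)=\Delta(r)\prod_{a<d}\frac{\sqrt N}{2p_a},\qquad
\Delta(r)=\prod_{a<b}\bigl(r_a^{N/2}-r_b^{N/2}\bigr).
\end{equation}

On $\cN$ we have $W_kW_k^T-W_{k+1}^TW_{k+1}=(y_k^2-y_{k+1}^2)I$, cyclically in $k$. So every sequence $S$ of symmetric matrices satisfies
\begin{equation}\label{eq:moment}
\langle S\cdot W,W\rangle=\sum_k(\Tr S)'_k\,y_k^2\qquad(W\in\cN).
\end{equation}

\begin{lemma}\label{lem:normal}
The normal vectors to $\cN$ at $D\in\cD$ are the vectors $\nu=S\cdot D$ with every $S_k$ symmetric and traceless. The shape operator is given by $\langle A^\nu h,h\rangle=-\langle S\cdot h,h\rangle$. Its compression to $\fo$ has trace zero.
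\end{lemma}

\begin{proof}
By \eqref{eq:moment}, these $\nu$ are gradients of quadratic forms vanishing on $\cN$. This gives normality and the formula for $A^\nu$. They span a space of dimension $N\binom d2+(N-1)(d-1)$, which is the codimension of $\cN$.

The diagonal rows of $\nu$ are
\begin{equation}\label{eq:lambda}
\nu_a=\lambda_aD_a,\qquad \lambda_a=S'_{aa},\qquad \sum_k\lambda_{a,k}=\sum_a\lambda_{a,k}=0 .
\end{equation}
Differentiating twice along the orbit gives, for $h=h^{ab}(\xi)$,
\begin{equation}\label{eq:orbit}
\langle A^\nu h,h\rangle=-\tfrac12\partial_\nu\|\xi\|_{ab}^2,
\end{equation}
where $\partial_\nu$ varies $D$ by the diagonal part of $\nu$. The form $\|\xi\|_{ab}^2$ is the average of the forms $|w\pm z|^2$, which coincide at $D$. The logarithmic derivative of its determinant is therefore the average of theirs. Hence the trace on $\fo_{ab}$ is $-\partial_\nu\log|\Lambda_a-\Lambda_b|$. This vanishes because $\partial_\nu\Lambda_a=\Lambda_a\sum_k\lambda_{a,k}=0$.
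\end{proof}

We must stay away from the rays whose signs have product $-1$. Put
\[
m_0=\Bigl(\sum_k y_k^{-2N}\Bigr)^{-1/N}\ \text{ if }\prod y_k<0,\qquad m_0=0\ \text{ otherwise},
\]
and write $m=(m_1,\dots,m_N)$ and $\bm=(m_0,m)$. The function $\sqrt{m_0}$ is $1$-Lipschitz and $m_0^2$ is $C^1$. Call $D$ \emph{admissible} if $|\bm|\le7\ell^2/\sqrt N$.

From now on $N$ is large and $\eps=N^{-1/8}$. The symbols $C$ and $c_0$ denote positive absolute constants. \emph{Every $o(1)$ refers to $N\to\infty$ and is uniform in all other variables, including $d$.}

If $D$ is admissible, then after an isometry in $O_d^N$ we may assume
\begin{equation}\label{eq:close}
|D_{a,k}-p_a|\le C\eps^2\ell\qquad\text{for all }a,k.
\end{equation}
Indeed $\bigl||D_{a,k}|-p_a\bigr|\le|m|^{1/2}$. If $\prod y_k\ge0$, we can make every $y_k$ nonnegative. Otherwise $p_d^2\le2m_0+|m|$, and the signs do not matter.

Suppose $\max(p_a,p_b)\ge\ell/2$. By \eqref{eq:close} and $D_a^2-D_b^2=r_a-r_b$, we have $D_a\pm D_b=(1+o(1))(p_a\pm p_b)$. With $\zeta=e^{2\pi i/N}$ and the unitary Fourier transform, it follows that
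\begin{equation}\label{eq:fourier}
\|\xi\|_{ab}^2=(1+o(1))\sum_j\mu_{ab}(j)^2|\hat\xi(j)|^2,\qquad \mu_{ab}(j)=|p_a-p_b\zeta^j|.
\end{equation}
For $|j|\le N/2$ put $\kappa_j=\sin\min(2\pi|j|/N,\pi/2)$, and extend periodically. Then
\begin{equation}\label{eq:kappa}
\mu_{ab}(j)\ge\max(p_a,p_b)\kappa_j,\qquad \sum_{j\ne0}\kappa_j^{-2}=(1+o(1))\frac{N^2}{12}.
\end{equation}
Finally, \eqref{eq:lambda} and Cauchy--Schwarz give
\begin{equation}\label{eq:lambdabound}
|\lambda|\le\sum_a|\lambda_a|\le2\sum_{a<d}|\lambda_a|\le C|\nu|/\ell .
\end{equation}

\section{Proofs}\label{sec:proofs}

\subsection{Curvature}

\begin{proposition}\label{prop:curv}
At an admissible point, $|A^\nu|\le(\pi^{-1}+o(1))\sqrt N\,|\nu|/\ell$.
\end{proposition}

\begin{proof}
Decompose $A^\nu$ into blocks along $T\cD\oplus\bigoplus\fo_{ab}$. Blocks belonging to disjoint pairs vanish. Let $\Pi$ be the projection onto $T\cD$, and regard $\lambda$ as entrywise multiplication on diagonal tuples. The block on $T\cD$ is
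\begin{equation}\label{eq:A0}
A_0=-\Pi\lambda\Pi,\qquad |A_0|\le C|\nu|/\ell .
\end{equation}

Each remaining block is a trilinear form in a part of $\nu$ and two tangent vectors. Let $M$ be the largest $p_a$ among the indices involved. Call a trilinear form \emph{local} if it is a sum of boundedly many terms
\[
\sum_k\gamma_kx^{(1)}_kx^{(2)}_kx^{(3)}_k,\qquad |\gamma_k|\le \frac{C}{\eps M},
\]
where $x^{(i)}$ depends linearly on the $i$th argument and has at most $C$ times its norm. The sequences $z$ and $w$ in \eqref{eq:zw} are examples of such factors. For a unit first argument, a local form has Hilbert--Schmidt norm $o(\sqrt N)/M$, and is negligible in each estimate below.

\smallskip
\emph{The block $\fo_{ac}\times\fo_{bc}$, with $a,b,c$ distinct.}
Put $\phi=S_{ab}$. Let $z,w$ belong to $h^{ac}(\xi)$, and $\tilde z,\tilde w$ to $h^{bc}(\chi)$. Then $\langle S\cdot h^{ac}(\xi),h^{bc}(\chi)\rangle=F/2$, where
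\begin{align*}
F&=\sum_k\bigl[\phi_k(w+z)(\tilde w+\tilde z)-\phi_{k-1}(w-z)(\tilde w-\tilde z)\bigr]\\
&=\sum_k\bigl[(D_c-D_a)(D_c-D_b)\phi'\bar\xi\bar\chi+(D_c+D_a)(D_c-D_b)\bar\phi\xi'\bar\chi\\
&\qquad\quad+(D_c-D_a)(D_c+D_b)\bar\phi\bar\xi\chi'+\tfrac14(D_c+D_a)(D_c+D_b)\phi'\xi'\chi'\bigr].
\end{align*}
Adding $(r_b-r_c)\sum(\phi\xi\chi)'=0$ exchanges the roles of $b$ and $c$. Thus $F$ is symmetric in $a,b,c$, with $\phi,\xi,\chi$ attached to the pairs $ab,ac,bc$.

Let $F^0$ be the same form with each row $D_a$ replaced by the constant $p_a$. We claim that $F-F^0$ is local. By symmetry we may take $p_c<p_b<p_a$ for this purpose. The first and fourth terms are local. If $p_b\le p_a/2$, so are the other two. If $p_b>p_a/2$, use
\begin{align*}
(D_c+D_a)(D_c-D_b)&=r_c-r_b+(D_a-D_b)(D_c-D_b),\\
(D_c-D_a)(D_c+D_b)&=r_c-r_a+(D_b-D_a)(D_c-D_a).
\end{align*}
The products on the right give local terms. The same reasoning applies to $F^0$, and the constants cancel in $F-F^0$. This proves the claim.

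At frequencies $l+j+j'=0$, the symbol of $F^0$ is
\[
2i\operatorname{Im}\bigl[(p_c-p_a\zeta^{-j})(p_c-p_b\zeta^{-j'})\bigr].
\]
It vanishes if $l=j=0$. By symmetry, its modulus is at most twice the product of any two of $\mu_{ab}(l),\mu_{ac}(j),\mu_{bc}(j')$. Now label the indices so that $a<b$. By \eqref{eq:fourier} and \eqref{eq:kappa}, the squared norm of $F^0(\phi,\cdot,\cdot)$ is at most
\[
(1+o(1))\frac{4\|\phi\|_{ab}^2}{N\max(r_b,r_c)}\;\max_l\sum_{j:(j,l)\ne(0,0)}\max(\kappa_j,\kappa_{j+l})^{-2}.
\]
A proper arc of $\Z/N$ loses an element when intersected with a nontrivial translate. Applying this to the sublevel sets of $\kappa$ bounds the last sum by $1+\sum_{j\ne0}\kappa_j^{-2}$.

Let $\nu^{ab}$ consist of the entries $ab$ and $ba$ of $\nu$, so that $|\nu^{ab}|^2=2\|S_{ab}\|_{ab}^2$. The block and its transpose contribute to $|A^\nu|^2$ at most
\begin{equation}\label{eq:b1}
(1+o(1))\frac{N}{12\max(r_b,r_c)}|\nu^{ab}|^2 .
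\end{equation}

\emph{The block $T\cD\times\fo_{ab}$, with $a<b$.}
For $v\in T\cD$ and $\phi=S_{ab}$,
\[
\langle S\cdot v,h^{ab}(\xi)\rangle=2^{-1/2}\sum_k\bigl[(v_a+v_b)\phi'w+2(v_b-v_a)\bar\phi z\bigr].
\]
The number $f(v)=D_bv_b-D_av_a$ is independent of $k$. Averaging over $k$ gives $|f(v)|\le(1+o(1))\sqrt{2/N}\,p_a|v|$. Also
\[
(v_b-v_a)z=f(v)\xi'-\tfrac12(D_b-D_a)(v_a+v_b)\xi'.
\]
Up to local terms, the block is thus the rank-one form $\sqrt2f(v)\sum\bar\phi\xi'$. The symbol of $\sum\bar\phi\xi'$ has modulus at most $\kappa_j$, so
\[
\Bigl|\sum\bar\phi\xi'\Bigr|\le(1+o(1))\frac{N}{2\pi r_a}\|\phi\|_{ab}\|\xi\|_{ab}.
\]
The block and its transpose contribute at most
\begin{equation}\label{eq:b2}
(1+o(1))\frac{N}{\pi^2r_a}|\nu^{ab}|^2 .
\end{equation}

\emph{The block $\fo_{ab}\times\fo_{ab}$, with $a<b$.}
By \eqref{eq:orbit}, its quadratic form is the negative of
\[
\sum_k\bigl[\tfrac14(D_a+D_b)(\nu_a+\nu_b)\xi'^2+(D_a-D_b)(\nu_a-\nu_b)\bar\xi^2\bigr].
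\]
The first term is local, and so is the second if $p_b\le(1-\eps)p_a$. Otherwise write $p_b/p_a=e^{-x}$ with $0<x\le2\eps$. Up to a local term, the second term is then
\[
\tfrac12(r_a-r_b)\sum(\lambda_a-\lambda_b)\bar\xi^2 .
\]
Put $\mathsf P(j)=(r_a-r_b)/\mu_{ab}(j)^2$. Since $\lambda_a-\lambda_b$ has mean zero, the squared norm of this form is at most
\[
\frac{1+o(1)}4\,|\lambda_a-\lambda_b|^2\max_{l\ne0}\frac1N\sum_j\mathsf P(j)\mathsf P(j+l).
\]
The function $\mathsf P$ is a Poisson kernel:
\[
\mathsf P(j)=\sum_{k=0}^{N-1}\frac{e^{-kx}+e^{-(N-k)x}}{1-e^{-Nx}}\,\zeta^{jk}.
\]
Squaring its coefficients gives, for $l\ne0$,
\[
\frac1N\sum_j\mathsf P(j)\mathsf P(j+l)=\coth\frac{Nx}2\cdot\frac{\sinh x\cosh x}{\sinh^2x+\sin^2(\pi l/N)}\le(1+o(1))\frac{2N}{\pi^2}.
\]
Here we used $t\coth t\le1+t^2/3$ and $\pi^2<12$. The block contributes at most
\begin{equation}\label{eq:b3}
(1+o(1))\frac N{\pi^2r_a}\bigl(|\nu_a|^2+|\nu_b|^2\bigr).
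\end{equation}

Now add \eqref{eq:b1}--\eqref{eq:b3}. The total coefficient of each $|\nu^{ab}|^2$ with $a<b$, and of each $|\nu_b|^2$, is at most $(1+o(1))N/\pi^2$ times
\[
\sum_{c\ne b}\frac1{\max(r_b,r_c)}\le\ell^{-2}.
\]
Together with \eqref{eq:A0}, this proves the proposition.
\end{proof}

\subsection{Separation of the normal spaces}

\begin{proposition}\label{prop:reach}
Let $N$ be large, $D$ admissible, and $\nu$ normal to $\cN$ at $D$. If $D+h\in\cN$ and $|h|\le5\ell/\sqrt N$, then
\[
2\langle\nu,h\rangle\le0.47\,\frac{\sqrt N}\ell\,|\nu||h|^2 .
\]
\end{proposition}

\begin{proof}
Write $D+h=g\cdot D^*$ with $g\in K$ and $D^*\in\cD$. Singular values are $1$-Lipschitz, and the sign of a determinant can change only at a singular matrix. Hence \eqref{eq:close} also holds with $D^*$ in place of $D$, for the same $p_a$.

Let $d_0=d$ if $p_d\ge(1-\eps)p_{d-1}$, and $d_0=d-1$ otherwise. Then $p_{d_0}\ge(1-\eps)\ell$. Write $\nu=S\cdot D$ and $S=S^0+S^1+S^2$ as follows. The constant sequence $S^0$ is the mean of the upper left $d_0\times d_0$ block of $S$. We take $S^2=S_{dd}E_{dd}$ if $d_0<d$, and $S^2=0$ otherwise. Put $\nu^i=S^i\cdot D$. By \eqref{eq:fourier},
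\begin{equation}\label{eq:split}
|\nu^0|^2+|\nu^1|^2\le(1+o(1))|\nu|^2 .
\end{equation}

\emph{The part $\nu^1+\nu^2$.}
The entries of $S^1$ with $a,b\le d_0$ have mean zero. Its other nonzero entries have $\mu_{ab}\ge\eps\ell$. By \eqref{eq:fourier}, \eqref{eq:kappa} and Cauchy--Schwarz,
\[
|S^1_k|^2\le(1+o(1))\frac{N}{12\ell^2}|\nu^1|^2 .
\]
Also $|(S^1)'_k|\le C|\nu^1|/\ell$. Commutation with a symmetric matrix $S^1_k$ has operator norm at most $\sqrt2|S^1_k|$. Therefore
\begin{equation}\label{eq:S1}
|\langle S^1\cdot h,h\rangle|\le\bigl(6^{-1/2}+o(1)\bigr)\frac{\sqrt N}\ell|\nu^1||h|^2 .
\end{equation}

Apply \eqref{eq:moment} to $S^1$ at $D$ and at $D+h$. If $d_0=d$, we obtain $2\langle\nu^1,h\rangle=-\langle S^1\cdot h,h\rangle$. If $d_0<d$, then $(\Tr S^1)'=-\lambda_d$, and we obtain
\[
2\langle\nu^1+\nu^2,h\rangle=-\langle S^1\cdot h,h\rangle-\sum_k\lambda_{d,k}\bigl(y_k^{*2}-y_k^2-2y_k(h_k)_{dd}\bigr).
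\]
The last bracket is the Taylor remainder of the squared least singular value along the segment from $D_k$ to $D_k+h_k$. On this segment the singular values $\varsigma_a$ satisfy $\varsigma_d\le(1-\eps/2)\varsigma_{d-1}$. In singular bases, half the second derivative is
\[
\sum_ah_{ad}^2-\sum_{a<d}\frac{(\varsigma_ah_{ad}+\varsigma_dh_{da})^2}{\varsigma_a^2-\varsigma_d^2},
\]
which has modulus at most $C|h_k|^2/\eps$. By \eqref{eq:lambdabound}, the extra sum is $o(\sqrt N)|\nu||h|^2/\ell$.

\smallskip
\emph{The part $\nu^0$.}
For $a,b\le d_0$, define skew matrices
\[
J_{ab}=(r_b-r_a)S^0_{ab},\qquad \Theta_{ab}=J_{ab}/(p_a+p_b).
\]
Then $\nu^0_{ab}=J_{ab}/(D_a+D_b)$ and $|\nu^0|=(1+o(1))\sqrt N|\Theta|$. Put
\[
z_{ac}=\tfrac12(D_a+D_c^*)g'_{ac},\qquad w_{ac}=(D_c^*-D_a)\bar g_{ac}.
\]
Since $h_kg_{k-1}=w+z$ and $h_k^Tg_k=w-z$, we have $|z|^2+|w|^2=|h|^2$. For $a\le d_0$ we also have $|g'_{ac}|\le C|z_{ac}|/\ell$.

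The skew part of $(D+h)_k$ is that of $g'D^*\bar g^T$, and $g'\bar g^T$ is skew. Writing $D_c^*=D_b+(D_c^*-D_b)$, we get the exact formula
\[
\langle\nu^0,h\rangle=\frac12\sum_{a,b,c}J_{ab}\sum_kg'_{ac}\bar g_{bc}
+\sum_{a,b,c,k}\frac{J_{ab}}{D_a+D_b}\,g'_{ac}w_{bc}.
\]
The second sum has modulus at most $C|\Theta||h|^2/\ell$.

In the first sum, consider the terms with $\max(p_a,p_b)>(1+\eps)p_c$. Summation by parts shows that each term is symmetric in $a,b$, so suppose $p_b\ge p_a$. Then $|\bar g_{bc}|\le3|w_{bc}|/(\eps p_b)$. These terms total at most $C|\Theta||h|^2/(\eps\ell)$.

For fixed $c$, the remaining entries of $J$ form a skew matrix $J^c$ with $|J^c|\le2(1+\eps)p_c|\Theta|$. Its operator norm is at most $|J^c|/\sqrt2$. Any periodic vector sequence $v$ satisfies the Wirtinger inequality $|\bar v-\operatorname{mean}v|\le\frac N{2\pi}|v'|$. Apply this to the first $d_0$ entries of each column of $g$. The remaining terms total at most
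\[
(1+\eps)\frac{N|\Theta|}{2\sqrt2\,\pi}\sum_{a\le d_0}\sum_{c,k}p_c|g'_{ac}|^2
\le(1+o(1))\frac{N|\Theta|}{2\sqrt2\,\pi\ell}|h|^2,
\]
because $4p_c/(p_a+p_c)^2\le1/p_a$. Hence
\begin{equation}\label{eq:S0}
2\langle\nu^0,h\rangle\le\Bigl(\frac1{\sqrt2\,\pi}+o(1)\Bigr)\frac{\sqrt N}\ell|\nu^0||h|^2 .
\end{equation}
Combine \eqref{eq:split}--\eqref{eq:S0} and note that $\bigl(\frac16+\frac1{2\pi^2}\bigr)^{1/2}<0.467$.
\end{proof}

\subsection{The slicing}

Set $\alpha=0.32>1/\pi$ and $\tau_0=2\pi/3$. On $[0,\tau_0]$ define
\[
Q(\tau)=(1-\alpha\tau)e^{\alpha\tau-\alpha^2\tau^2/4},\qquad G(\tau)=Q(\tau)\cos(3\tau/4).
\]
The function $Q$ is positive and decreasing, and $G$ decreases from $1$ to $0$. We will use
\begin{equation}\label{eq:profile}
|G'|\le C\tau,\qquad c_0\le G^2+G'^2\le Q^2(1-c_0\tau^2).
\end{equation}
To see this, compute
\[
\frac{-G'}{Q\sin(3\tau/4)}=\frac34+\alpha^2\tau\cot\frac{3\tau}4\Bigl(\frac1{1-\alpha\tau}+\frac12\Bigr).
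\]
We have $\tau\cot(3\tau/4)\le\frac43(1-\frac3{16}\tau^2)$ and $1-\frac3{16}\tau^2\le1.2(1-\alpha\tau)$. So the right side lies between $0.75$ and $0.75+\frac43\cdot1.7\,\alpha^2<0.99$, which proves \eqref{eq:profile}.

\begin{proposition}\label{prop:slice}
For $N$ larger than an absolute constant, there are an open set $\Omega\subset V$ and $C^1$ maps $\Phi:\Omega\to B$ and $u:\Omega\to\R^N$ with the following properties.
\begin{enumerate}
\item The preimage under $\Phi$ of a compact set is closed in $V$.
\item Each $L_\sigma\cap\cN$ lies in $\Omega$. There $\Phi$ is the projection to $B$, and $u=\frac y{|y|}\int_0^{|y|}\omega(\beta,\rho)\,d\rho$.
\item For every unit vector $e\in\R^N$, we have $|\Phi^*\vol_B\wedge d\langle e,u\rangle|\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: construction.}
For $x=g\cdot D\in\cN$ and $\nu$ normal at $x$, put
\[
t=|\nu|,\qquad \eta^2=\frac{t^2}{\ell^2}+\frac{|\bm|^2}{9\ell^4},\qquad \tau=\sqrt N\eta .
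\]
Consider the pairs with $\tau<\tau_0$. Their base points are admissible, and Proposition~\ref{prop:curv} gives $|A^\nu|\le\alpha\tau<1$. Thus $(x,\nu)\mapsto W=x+\nu$ is a local diffeomorphism.

It is also injective. Suppose $x+\nu=x^*+\nu^*$ with $|\nu^*|\le|\nu|$, and put $h=x^*-x$. Then $|h|\le2t$, and Proposition~\ref{prop:reach} gives
\[
|h|^2\le2\langle\nu,h\rangle\le0.47\,\tau_0|h|^2 .
\]
Since $0.47\,\tau_0<1$, we get $h=0$. We may therefore regard all these quantities as functions of $W$.

Let $\hat y$ be the last diagonal row of $g^{-1}\cdot W$, so that $\hat y_k=y_k(1+\lambda_{d,k})$. Put $\hat r=|\hat y|^2/N$. Define $s\in[0,r_{d-1})$ by
\begin{equation}\label{eq:s}
\prod_{a<d}(1-s/r_a)^{(N-1)/2}=G(\tau),
\end{equation}
and set $\tilde\beta_a=r_a-s-\hat r$ for $a<d$. Let $\Omega=\{\tau<\tau_0,\ \tilde\beta_{d-1}>0\}$, and define
\[
\Phi=(gZ,\tilde\beta),\qquad u=\frac{\hat y}{|\hat y|}\int_0^{|\hat y|}\omega(\tilde\beta,\rho)\,d\rho .
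\]
These maps are $C^1$, since $\tau^2$ is $C^1$ and $G'(0)=0$. On the sheets $\tau=s=0$, which gives (2).

Since $1-\frac{N}2s\ell^{-2}\le G\le1-c_0\tau^2$, we have $s\ge c_0\eta^2\ell^2$. By \eqref{eq:lambda} and \eqref{eq:lambdabound},
\begin{equation}\label{eq:rhat}
\hat r-r_d\ge\frac2N\langle m,\lambda_d\rangle\ge-\frac{C\eta^2\ell^2}N\ge-\frac s2 .
\end{equation}
Suppose $W$ stays bounded and $\Phi(W)$ stays in a compact set. Then $x$ stays bounded, as $t\le|x|/2$. The differences of the $\beta_a$ with $a<d$ equal those of the $\tilde\beta_a$, and $\beta_{d-1}\ge\tilde\beta_{d-1}$ by \eqref{eq:rhat}. So $x$ stays in a compact subset of $\cN$. By \eqref{eq:s}, $G(\tau)$ stays away from zero. This proves (1).

It remains to prove (3). By $K$-invariance we work at $W=D+\nu$. By continuity we may assume that $t$, $m$ and all $y_k$ are nonzero. Write the form in (3) as $\vartheta\wedge\Psi$, where
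\[
\vartheta=g^*\vol_{K/Z},\qquad \Psi=d\tilde\beta_1\wedge\dots\wedge d\tilde\beta_{d-1}\wedge d\langle e,u\rangle .
\]

\emph{Step 2: the orbit directions.}
Let $A=A^\nu$. The differential of $W\mapsto x$ is $(1-A)^{-1}$ composed with the tangential projection. The identity for complementary minors gives
\[
|\vartheta|=\frac{\det\bigl(\Pi(1-A)^2|_{T\cD}\bigr)^{1/2}}{\delta(D)\det(1-A)} .
\]
The numerator is at most $\exp(-\Tr A_0+\frac12|A\Pi|^2)$, and symmetry of $A$ gives $|A\Pi|^2\le\frac12|A|^2+\frac12|A_0|^2$. The power series of the logarithm gives
\[
\det(1-A)\ge(1-|A|)e^{|A|-\Tr A}.
\]
By Lemma~\ref{lem:normal}, $\Tr A=\Tr A_0$. Using \eqref{eq:A0}, we find $|\vartheta|\le e^{C\eta^2}/(Q\,\delta(D))$.

Next, the function
\[
f(r)=\prod_k(1+m_k/r)^{1/2}
\]
is nondecreasing for $r>r_d$, because $\sum_k(r+m_k)^{-1}\ge N/r$. For $a<b$ it follows that
\[
\Lambda_a-\Lambda_b\ge f(r_a)\bigl(r_a^{N/2}-r_b^{N/2}\bigr),\qquad f(r_a)\ge e^{-|m|^2/r_a^2}.
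\]
Since $\sum_{a<b}r_a^{-2}\le\sum_{a<b}(r_ar_{b-1})^{-1}\le\ell^{-4}$, we conclude that
\begin{equation}\label{eq:theta}
|\vartheta|\le\frac{e^{C\eta^2}}{Q\,\Delta(r)} .
\end{equation}

\emph{Step 3: the weight.}
The number $\tilde\omega=\omega(\tilde\beta,|\hat y|)$ is \eqref{eq:omega} evaluated at $(r_1-s,\dots,r_{d-1}-s,\hat r)$. By convexity, the factors of $\Delta$ with $b<d$ do not increase under this substitution. For $b=d$ we claim that
\[
(r_a-s)^{N/2}-\hat r^{N/2}\le e^{C\eta^2\ell^2/r_a}(1-s/r_a)^{N/2}\bigl(r_a^{N/2}-r_d^{N/2}\bigr).
\]
If $r_d\ge r_a/2$, this holds because \eqref{eq:rhat} gives $\hat r\ge r_d(1-s/r_a)$. Otherwise, bound the left side by $(1-s/r_a)^{N/2}(r_a^{N/2}-\hat r^{N/2})$. Then use \eqref{eq:rhat} and the fact that $x^{N/2}$ is $1$-Lipschitz on $[0,\frac12]$. Multiplying over $a$ and using \eqref{eq:s}, we obtain
\begin{equation}\label{eq:weight}
\tilde\omega\le e^{C\eta^2}G\,\Delta(r)\prod_{a<d}\frac{\sqrt N}{2p_a}.
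\end{equation}

Put $\bn=\hat y/|\hat y|$, and write $e=e_1\bn+e_2\bn^\perp$ with $\bn^\perp$ a unit vector orthogonal to $\bn$. Modulo the $d\tilde\beta_a$,
\[
d\langle e,u\rangle\equiv\tilde\omega\langle e^*,d\hat y\rangle,\qquad
e^*=e_1\bn+\gamma e_2\bn^\perp,\qquad \gamma=\frac{|u|}{|\hat y|\tilde\omega}.
\]
We differentiate $\log\omega(\tilde\beta,\rho)$ with respect to $\rho^2/N$, for $\rho\le|\hat y|$. Each factor of $\Delta$ with larger variable $r$ contributes at least $(N-2)/(2r)$. Each factor $1/\sqrt r$ contributes $-1/(2r)$. So the derivative is at least $(N-3)/(2\ell^2)$. With $X=\sqrt{\hat r}/\ell$ and $\Xi=\frac{N-3}2X^2$, this gives
\[
\gamma\le\int_0^1e^{-\Xi(1-x^2)}\,dx\le\frac{1-e^{-\Xi}}{\Xi}\le\frac1{1+\Xi/2}.
\]
Hence $1-\gamma^2\ge\Xi\gamma^2$. Putting $Y=X\gamma|e_2|$, we have
\begin{equation}\label{eq:estar}
|e^*|^2\le1-\tfrac{N-3}2Y^2 .
\end{equation}

\emph{Step 4: the diagonal directions.}
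Only the restriction of $\Psi$ to $\ker\vartheta$ affects $\vartheta\wedge\Psi$. This kernel is tangent to the fiber $\{g\in Z\}$. On that fiber, $D$ and $t$ are also the foot point and the distance for the local normal projection onto $\cD\subset V$. We may therefore compute $\Psi$ using this projection, whose shape operator is $A_0$, and take $\hat y_k=(W_k)_{dd}$. We identify vectors with covectors, and $\R^N$ with the last diagonal row.

For $a<d$ put $\psi_a=d(\sqrt Np_a)$. Let $N_a,I_a,f_a$ be the vectors supported in row $a$ with entries
\[
\frac{D_{a,k}}{\sqrt Np_a},\qquad\frac1{\sqrt N},\qquad\frac{p_a}{\sqrt ND_{a,k}},
\]
respectively. For $v\in\R^{d-1}$ write $\psi_v=\sum v_a\psi_a$, and similarly for the others. The $N_a$ are orthonormal, and $\psi_v=(1-A_0)^{-1}\Pi N_v$. The vector $f_a$ is a multiple of $\partial/\partial\beta_a$, so it is tangent to $\cD$ and $d\bm(f_a)=0$.

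The three vectors differ by at most $C|m|/r_a$. Hence every orthonormal family $v^i$ satisfies $\sum_i|\Pi N_{v^i}-I_{v^i}|^2\le C\eta^2$. For a unit vector $v$, \eqref{eq:A0} gives
\[
|\psi_v|^2\le1-2\langle\lambda\Pi N_v,\Pi N_v\rangle+C|\lambda\Pi N_v|^2,
\]
while $\langle\lambda I_v,I_v\rangle=0$ by \eqref{eq:lambda}. Sum over the family, using Cauchy--Schwarz and $|\lambda|\le C\eta$. We obtain
\begin{equation}\label{eq:psi}
\prod_i|\psi_{v^i}|\le e^{C\eta^2},\qquad |\psi_v-f_v|\le C\eta .
\end{equation}

A vector $h\in T\cD$ satisfies $2D_{a,k}h_{a,k}=dr_a(h)+dm_k(h)$, with $\sum_k dm_k(h)=0$. Summing squares over $a<d$ and $k$ gives $|dm(h)|\le(2+o(1))\ell|h|$. Also $|dm_0(h)|\le2\sqrt{m_0}|h|=o(\ell)|h|$. Thus $d|\bm|$ has norm at most $3\ell$ in $V$. Moreover $|d\ell|\le C$, and $dt$ is a unit covector orthogonal to the differentials of all functions of $D$. Now
\[
\ell\,d\eta=\frac t{\ell\eta}\,dt+\frac{|\bm|}{3\ell^2\eta}\cdot\frac{d|\bm|}{3\ell}+O(\eta)\,d\ell,
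\]
and the squares of the first two coefficients sum to one. Together with \eqref{eq:psi} and $d\bm(f_v)=0$, this yields
\begin{equation}\label{eq:deta}
|\ell\,d\eta|\le1+C\eta,\qquad|\langle\ell\,d\eta,\psi_v\rangle|\le C\eta\qquad(|v|=1).
\end{equation}

\emph{Step 5: conclusion.}
Complete $v=(\ell/p_a)_{a<d}$ to an orthonormal basis $v,v^2,\dots,v^{d-1}$. The covectors $\psi_{v^2},\dots,\psi_{v^{d-1}}$ span the differences $dr_a-dr_b$ with $a,b<d$. Modulo these differences, the logarithmic derivative of \eqref{eq:s} gives
\[
G\Bigl(\psi_v-\frac{\sqrt N}{2\ell}ds\Bigr)\equiv\varpi:=\frac{\ell^{-2}}{\sum_{a<d}(r_a-s)^{-1}}\Bigl(G\psi_v+\frac N{N-1}G'\ell\,d\eta\Bigr).
\]
The prefactor is at most one. We also have $\frac{\sqrt N}{2\ell}d\hat r=X\bn$. Consequently
\[
G\bigwedge_{a<d}\frac{\sqrt N}{2p_a}d\tilde\beta_a=\pm(\varpi-GX\bn)\wedge\psi_{v^2}\wedge\dots\wedge\psi_{v^{d-1}} .
\]
By \eqref{eq:theta}, \eqref{eq:weight} and \eqref{eq:psi},
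\[
|\vartheta\wedge\Psi|\le e^{C\eta^2}Q^{-1}\,|(\varpi-GX\bn)\wedge e^*| .
\]

Recall that $\eta=\tau/\sqrt N$ and $|G'|\le C\tau$. By \eqref{eq:psi} and \eqref{eq:deta},
\[
|\varpi|^2\le H^2:=G^2+G'^2+C\tau^2/\sqrt N,
\]
and the projection of $\varpi$ to the last row has norm at most $C\tau$. Since
\[
(\varpi-GX\bn)\wedge e^*=\varpi\wedge e^*-GX\gamma e_2\,\bn\wedge\bn^\perp,
\]
inequality \eqref{eq:estar} gives
\[
|(\varpi-GX\bn)\wedge e^*|^2\le H^2\bigl(1-\tfrac{N-3}2Y^2\bigr)+C\tau Y+Y^2\le H^2+C\tau^2/N .
\]
The last step uses $H^2\ge c_0$. Finally, by \eqref{eq:profile},
\[
|\vartheta\wedge\Psi|^2\le e^{C\tau^2/N}\bigl(1-c_0\tau^2+C\tau^2/\sqrt N\bigr)\le1
\]
once $N$ exceeds an absolute constant.
\end{proof}

\subsection{Reduction to width one}

We use the standard calculus of rectifiable $\mathbb G$-chains \cite{DH}. Almost every Lipschitz slice of a cycle is a cycle, obtained by intersecting with a fiber and keeping the coefficients up to orientation. Lipschitz images of cycles are cycles, and the area and coarea formulas control their masses.

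\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $T_d=T_d(\theta)$, and suppose that $T_1$ is minimizing. Let $R$ be a rectifiable $n$-cycle compactly supported in a ball $O$ centered at the origin.

Apply Proposition~\ref{prop:slice}(3) on each tangent plane of $T_d+R$, choosing $e$ along the derivative of $u$ in the direction of the slice. The coarea formula gives
\[
\|T_d+R\|(O)\ge\int_B\mathbf M\bigl(u_\#\langle(T_d+R)\llcorner O,\Phi,\xi\rangle\bigr)\,d\xi .
\]
By part (1) of that proposition, almost every slice $\langle R,\Phi,\xi\rangle$ is a cycle with compact support in $\Omega$. Its image under $u$ is a compactly supported $1$-cycle in $\R^N$. By part (2), the image of $\langle T_d\llcorner O,\Phi,\xi\rangle$ is, up to sign, the restriction of $T_1$ to a ball or to the empty set.

Adding a cycle cannot decrease the mass of a restriction of the minimizing chain $T_1$. So the integral is at least its value for $R=0$. By \eqref{eq:omega}, that value is $\|T_d\|(O)$. Hence $T_d$ is minimizing.

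Conversely, suppose that adding a cycle $R_1$ lowers the mass of $T_1$. Write $R_1=\partial R_2$, where $R_2$ is the cone over $R_1$. Add $\pm\partial([0,l]^{n-1}\times R_2)$ to the product $[\R^{n-1}]\times T_1$. The saving is a positive multiple of $l^{n-1}$ and the cost is $O(l^{n-2})$, so the mass decreases for large $l$.

In $\cN=B\times\R^N$, the chain $T_d$ is $[B]\times T_1$. At a point with $y=0$, the two factors are orthogonal and the second has its Euclidean metric. A sufficiently small rescaling of the competitor can therefore be placed in $\cN$ with distortion arbitrarily close to one. It lowers the mass of $T_d$.
\end{proof}

\section{Closures, moduli and calibrations}\label{sec:closure}

The sheets are semialgebraic, so they have locally finite volume. For $d\ge2$, the set $\overline{L_\sigma}\cap\cN$ is a manifold with boundary $\Gamma=B\times\{0\}$. The rest of $\overline{L_\sigma}$ consists of full-rank points with a repeated singular value and points of $\overline\Gamma\setminus\Gamma$. It has dimension at most $n-2$.

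A flat $(n-1)$-chain supported in an $\mathcal H^{n-1}$-null set vanishes \cite[4.1.20]{Fe}. Hence $\partial[L_\sigma]=\pm[\Gamma]$, with a sign independent of $\sigma$. In every width, $T_d(\theta)$ is thus a cycle exactly when $\sum\theta_\sigma=0$.

\begin{proof}[Proof of Theorem~\ref{thm:mod}]
By Theorem~\ref{thm:main}, we may take $d=1$. Part (1) follows from (3), since $\sum_{\sigma\in\Sigma}\sigma=0$.

For (3) we recall the elementary argument for balanced rays. Let $x_1,\dots,x_q$ be unit vectors with sum zero, listed with multiplicity. We must show that a $1$-chain modulo $q$ with boundary $\sum[x_i]$ has mass at least $q$. By approximation, assume that the chain is polyhedral.

When a multiple of a loop in the support is added, the mass is concave between the values at which an edge disappears. We can therefore remove all loops without increasing mass. Each remaining tree contains a multiple of $q$ terminals, so one tree contains them all.

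An edge of this tree separating $j$ terminals from the others has weight $\min(j,q-j)$. Choose a vertex $x$ at which every branch contains at most $q/2$ terminals. The mass of the tree is the sum of the lengths of the paths from $x$ to the terminals. It is therefore at least
\[
\sum_i|x_i-x|\ge\sum_i\langle x_i-x,x_i\rangle=q .
\]

For (2), suppose first that both orientations occur. There are at least four rays, so some incoming ray and some outgoing ray are not opposite. Cutting the corner between them lowers the mass.

Otherwise all rays have the same orientation. The chain is then not an integral cycle, and it is a cycle modulo $q$ only if $q$ divides $2^{N-1}$. If $q<2^{N-1}$, some $q$ of the distinct unit directions have nonzero sum. Moving the common endpoint of these rays along that sum preserves the boundary modulo $q$ and lowers the mass.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sheet}]
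A ray or a line with constant coefficient is minimizing, by orthogonal projection. Apply Theorem~\ref{thm:main}, noting that $-\sigma\in\Sigma$ when $N$ is even.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nocal}]
The sheets are congruent, so take $\sigma=(1,\dots,1)$. Suppose that such a form exists, and let $\varphi$ be its value at the origin. By scaling, $\varphi$ equals one on every oriented unit tangent $n$-vector of the sheet, and on all limits of these.

Let $E^k_{ab}$ be the matrix unit in layer $k$. Consider the constant tuples $\diag(p_1,\dots,p_d)$ as all ratios $p_{a+1}/p_a$ tend to zero. By \eqref{eq:zw}, their tangent $n$-vectors converge, up to sign, to
\[
\bigwedge_a\Bigl(\frac1{\sqrt N}\sum_kE^k_{aa}\Bigr)\wedge\bigwedge_{a<b}\bigwedge_k\frac{E^k_{ba}+E^{k+1}_{ab}}{\sqrt2}.
\]
Average this vector over the group of elements $g_k=\diag(I_{d-2},\epsilon_kI_2)$ with $\epsilon_k=\pm1$. This group lies in the connected group $K$, so it preserves the oriented sheet. Hence $|\varphi|$ equals one on the average.

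The wedge of all factors involving an index at most $d-2$ is invariant, because the signs for $b=d-1$ and $b=d$ cancel. The remaining $N+2$ factors expand into $N^22^N$ monomials, each with coefficient $N^{-1}2^{-N/2}$. A monomial survives averaging only if its numbers of factors in the $N$ layers all have the same parity.

There are $N^2$ choices for the two diagonal factors and two choices for the parity. Once these are fixed, the choice in one off-diagonal factor determines all the others. So at most $4N^2$ monomials survive. Since $\varphi$ has comass at most one,
\[
1\le4N\,2^{-N/2}.
\]
This is false for $N\ge11$.
\end{proof}

\end{document}
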